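# CORRECTING THE PIVOTS OF THE CONJUGATE GRADIENT METHOD VERSUS CORRECTING THE EIGENVALUES: COMPARISON THEOREMS FOR THE INDEFINITE NEWTON EQUATION

Claude

*Autonomous unpublished manuscript*

When the conjugate gradient (CG) method meets negative curvature in Newton's equation, truncated Newton methods reverse the step or extend it to the boundary of a trust region. We compare these corrections, in exact arithmetic, with the corresponding corrections of the eigenvalues of the Hessian.

For every symmetric Hessian, the Steihaug–Toint method, run until it reaches the boundary or solves the equation, decreases the quadratic model by at least half the optimal decrease of the convex model whose negative eigenvalues are set to zero. This extends Yuan's theorem to the nonconvex case. It follows that the better of this point and a step along a leftmost eigenvector attains one third of the optimal nonconvex decrease. Both constants are sharp.

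For planar CG methods, with any test that keeps the pivot blocks nonsingular, we replace each pivot block of the Lanczos matrix by its absolute value. The resulting direction gives at least the first-order decrease and the model decrease of the saddle-free Newton direction in the same Krylov subspace, although it may be longer.

Keywords: Truncated Newton methods; Planar conjugate gradient; Trust-region subproblem; Saddle-free Newton method; Negative curvature

AMS Subject Classification: 90C30, 65F10, 15A45

## 1 INTRODUCTION

We consider the problem

$$\min_{y\in\mathbb R^n} f(y),\tag{1}$$

where $f$ is twice continuously differentiable and $n$ is large. At the iterate $y_h$, Newton's equation is

$$Ax=b,\qquad A=\nabla^2f(y_h),\quad b=-\nabla f(y_h)\ne0,\tag{2}$$

and a step $d$ decreases the quadratic model of $f$ by

$$\operatorname{dec}(d)=b^Td-\tfrac12d^TAd .$$

If $A$ is indefinite, the solution of (2) may increase the model. Two families of remedies are in use.

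- *Correcting the eigenvalues.* Write $A=A_+-A_-$, where $A_\pm\succeq0$ and $A_+A_-=0$. One replaces $A$ by $A_+$ or by $|A|=A_++A_-$. The direction $|A|^{-1}b$ goes back to Greenstadt [14] and is now called the saddle-free Newton direction [8,22]. It is usually computed from a spectral decomposition of $A$, or of its projection on a Krylov subspace.
- *Correcting the pivots.* One applies CG to (2) and intervenes when a direction $p_k$ has $p_k^TAp_k\le0$. Steihaug [24] and Toint [25] follow $p_k$ to the boundary of a trust region. Grippo, Lampariello and Lucidi [15] reverse the steps of negative curvature and continue. Fasano [10] combines this reversal with planar steps, which pass over small pivots [18]. Only a few vectors are stored.

The second family suits large problems, but much less is known about what it achieves. For positive definite $A$, Yuan [26] proved that the Steihaug–Toint point gives at least half the optimal decrease in the trust region. For indefinite $A$, the standard guarantee is the Cauchy decrease [6]. This is the contribution of the first inner iteration, and it deteriorates as $\|A\|$ grows. One can optimize over the whole Krylov subspace instead [12], at the price of storing or regenerating its basis.

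For the reversed directions, the results of [4,10,15] concern the property of being gradient related, with constants that depend on the spectrum or on the thresholds used. Nash [20] and Ansari-Önnestam, Forsgren and Gill [2] bound the size of a diagonal correction of the Lanczos matrix. Rebjock and Boumal [23] relate CG on an indefinite matrix to CG on its positive part, when the remaining eigenvalues and components of $b$ are small. We know of no earlier inequality comparing the two families for a general $A$.

We prove such inequalities, with constants independent of the dimension and of the spectrum. For $\theta\ge0$, a symmetric matrix $X$ and $\Delta>0$, set

$$\varphi(x)=\max\{x,-\theta x\},\qquad A_\theta=\varphi(A)=A_++\theta A_-,$$

$$\operatorname{opt}(X,\Delta)=\max_{\|s\|\le\Delta}\big\{b^Ts-\tfrac12s^TXs\big\}.$$

The results are as follows.

1. Let $M$ be obtained by applying $\varphi$ to the pivots of the completed CG steps. Then $b^T(A_\theta+\sigma I)^{-1}b\le b^T(M+\sigma I)^{-1}b$ for all $\sigma>0$ (Theorem 3.2). In general there is no matrix ordering between $M$ and $A_\theta$.
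2. Suppose planar steps, or longer steps, are taken at arbitrary places with nonsingular pivot blocks. Taking the absolute values of these blocks gives at least the first-order and model decreases of the saddle-free Newton direction in the same Krylov subspace (Theorem 4.2). The lengths of the directions are not compared.
3. If the corrected CG path is followed until it reaches the radius $\Delta$ or a zero residual, its end point satisfies $\operatorname{dec}(d)\ge\frac12\operatorname{opt}(A_\theta,\Delta)$ (Theorem 5.1). For the Steihaug–Toint point this gives the sharp bound
$$\operatorname{opt}(A,\Delta)\le2\operatorname{dec}(d)+\tfrac12\|A_-\|\Delta^2 .$$

As an application, for functions that are bounded below and have a Lipschitz Hessian, we obtain outer iteration bounds for a basic trust-region method that do not involve $\|\nabla^2f\|$ (Theorem 5.3).

Exact arithmetic is assumed throughout. The symbol $\|\cdot\|$ denotes the Euclidean norm, $X^\dagger$ the pseudoinverse, and $e_i$ the $i$th unit vector. The matrix $E_k$ is the orthogonal projector on the first $k$ coordinates. A *Jacobi matrix* is a symmetric tridiagonal matrix with nonzero subdiagonal entries. Its eigenvalues are simple.

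Section 2 describes the corrected algorithm. Section 3 proves the basic comparison, and Section 4 treats planar steps. Section 5 contains the consequences for optimization, and Section 6 gives examples on sharpness. A correlation inequality needed in Section 4 is proved in the Appendix.

## 2 CORRECTED ALGORITHM: PRELIMINARIES

The following scheme leaves the CG recurrences for the residuals and directions unchanged. It corrects only the steps used to build $d$.

**Algorithm CG_Mod**

**Data:** $A$ symmetric, $b\neq0$, $\theta\ge0$, $\Delta>0$. Set $k=1$, $d_1=0$, $r_1=p_1=b$.

**step $k$:**

- If $r_k=0$, STOP with $d=d_k$. One may also stop with $d=d_k$ if $2\Delta\|r_k\|\le b^Td_k$.
- Set $\delta_k=p_k^TAp_k$ and $\gamma_k=\|r_k\|^2/\varphi(\delta_k)\in(0,\infty]$.
- If $\gamma_k<\infty$ and $\|d_k+\gamma_kp_k\|<\Delta$, go to step $k_A$. Otherwise go to step $k_B$.

**step $k_A$ (interior step):**

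$$d_{k+1}=d_k+\gamma_kp_k,\qquad r_{k+1}=r_k-\frac{\|r_k\|^2}{\delta_k}Ap_k,\qquad p_{k+1}=r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}p_k .$$

Set $k\leftarrow k+1$ and repeat step $k$.

**step $k_B$ (boundary step):** STOP with $d=d_k+\bar\gamma p_k$, where $0<\bar\gamma\le\gamma_k$ and $\|d\|=\Delta$.

For $\theta=0$ this is the Steihaug–Toint method. For $\theta=1$ the iterates $d_k$ are the reversed directions of [15], called $d^{PN}$ in [10].

As long as $\delta_1,\dots,\delta_{k-1}\neq0$, whatever their signs, the residuals $r_1,\dots,r_k$ are orthogonal and the directions $p_1,\dots,p_k$ are conjugate. Moreover, when $r_j\ne0$,

$$p_j=\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2},\qquad b^Tp_j=\|r_j\|^2 .\tag{3}$$

We next recall the description of CG and of its planar variants as block Gaussian elimination. Let $v_1=b/\|b\|,v_2,\dots,v_N$ be the complete sequence of Lanczos vectors. Put $V_m=(v_1\cdots v_m)$, $T_m=V_m^TAV_m$ and $T=T_N$. Then $T$ is a Jacobi matrix and $AV_N=V_NT$.

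Call $m$ *regular* if $m=0$ or $T_m$ is nonsingular. For regular $m$, the Galerkin iterate is $x^{(m)}=V_mT_m^{-1}V_m^Tb$, with $x^{(0)}=0$. Its residual has the form $\rho_mv_{m+1}$, with $\rho_0=\|b\|$, and it vanishes if $m=N$. Let $S_m$ be the Schur complement of $T_m$ in $T$, with $S_0=T$. It is again a Jacobi matrix.

Let $m<m'$ be regular, and partition

$$S_m=\begin{pmatrix}B&C^T\\ C&*\end{pmatrix},\qquad B\text{ of order }m'-m.$$

The *pivot block* $B$ is nonsingular. If $m'<N$, its Schur complement in $S_m$ is $S_{m'}$, and

$$\rho_{m'}e_1=-\rho_m\,CB^{-1}e_1 .\tag{4}$$

The columns of $P=(I-V_mT_m^{-1}V_m^TA)(v_{m+1}\cdots v_{m'})$ are conjugate to $v_1,\dots,v_m$. They satisfy

$$P^TAP=B,\qquad P^Tb=\rho_me_1,\qquad x^{(m')}-x^{(m)}=PB^{-1}P^Tb .\tag{5}$$

The $j$th CG step is the case $m=j-1$, $m'=j$. Then $r_j=\rho_{j-1}v_j$ and $B=\delta_j/\|r_j\|^2$. A *planar step* is the case $m'=m+2$. Two consecutive leading minors of a Jacobi matrix cannot both vanish, so steps of these two kinds always suffice when $A$ is nonsingular.

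## 3 COMPARISON PROPERTIES

We connect the two kinds of correction by a deformation. As the leading coordinates of a matrix are stretched, its spectrum separates into that of the pivot block and that of the Schur complement. This is suggested by the interpretation of a Jacobi matrix as a string carrying masses of both signs [9], but no result on strings is needed.

LEMMA 3.1 *Let $H=\begin{pmatrix}B&C^T\\ C&H_{22}\end{pmatrix}$ be a nonsingular Jacobi matrix whose proper leading block $B$, of order $k$, is nonsingular. Put $S=H_{22}-CB^{-1}C^T$ and $c=CB^{-1}e_1$. Let $\theta>0$, $\sigma\ge0$ and $\psi=1/(\varphi+\sigma)$. For $0<t\le1$ define*

$$D_t=t^{-1/2}E_k+I-E_k,\qquad H(t)=D_tHD_t,\qquad F(t)=t^{-1}e_1^T\psi(H(t))e_1 .$$

*Let $\lambda_i,u_i$ be the eigenvalues and orthonormal eigenvectors of $H(t)$, and put $z_i=e_1^Tu_i$. Then*

$$F(0+)=e_1^T\varphi(B)^{-1}e_1+c^T\psi(S)c,\tag{6}$$

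$$-t^2F'(t)=\sigma\|E_k\psi(H(t))e_1\|^2+2(1+\theta)\sum_{\lambda_i<0<\lambda_j}\psi(\lambda_i)\psi(\lambda_j)\,|\lambda_i|\lambda_j\,\frac{z_iz_j\,u_i^TE_ku_j}{\lambda_j-\lambda_i}.\tag{7}$$

*Proof* Each $H(t)$ is a nonsingular Jacobi matrix, so $\psi$ is smooth near its spectrum. We have

$$H'(t)=-\frac1{2t}\big(E_kH(t)+H(t)E_k\big).$$

Denote divided differences by square brackets, and put $a_{ij}=z_iz_j\,u_i^TE_ku_j$. The Daleckii–Krein formula [3, Theorem V.3.3] states that the derivative of $\psi(H(t))$ has the entries $\psi[\lambda_i,\lambda_j]\,u_i^TH'(t)u_j$ in the basis $\{u_i\}$. Therefore

$$\frac{d}{dt}\,e_1^T\psi(H(t))e_1=-\frac1t\sum_{i,j}a_{ij}\,\frac{\lambda_i+\lambda_j}{2}\,\psi[\lambda_i,\lambda_j].$$

Since $E_ke_1=e_1$, we also have

$$e_1^T\psi(H(t))e_1=\sum_{i,j}a_{ij}\,\frac{\psi(\lambda_i)+\psi(\lambda_j)}2 .$$

With $\chi(x)=x\psi(x)$, the product rule for divided differences now gives

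$$-t^2F'(t)=\sum_{i,j}a_{ij}\,\chi[\lambda_i,\lambda_j].$$

A direct computation shows that $\chi'(x)=\sigma\psi(x)^2$ for $x\neq0$, and that

$$\chi[x,x']=\psi(x)\psi(x')\left\{\sigma+\frac{x'\varphi(x)-x\varphi(x')}{x'-x}\right\}\qquad(x\ne x').$$

The fraction vanishes if $x$ and $x'$ have the same sign. It equals $(1+\theta)|x|x'/(x'-x)$ if $x<0<x'$. This proves (7).

For (6), we split $F(t)=\sum_i(z_i^2/t)\,\psi(\lambda_i)$ into two groups of terms.

First, $tH(t)\to\operatorname{diag}(B,0)$ as $t\to0$. Hence, for $k$ of the indices, $t\lambda_i$ tends to an eigenvalue of $B$, and $z_i^2$ tends to the squared first component of the corresponding eigenvector of $B$. Since $\varphi$ is positively homogeneous, these terms equal $z_i^2/(\varphi(t\lambda_i)+t\sigma)$. Their sum tends to $e_1^T\varphi(B)^{-1}e_1$.

For the other terms, consider the rational function

$$\Gamma_t(\zeta)=e_1^T\big(H-\zeta(tE_k+I-E_k)\big)^{-1}e_1,\qquad 0\le t\le1 .$$

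For $t>0$ it equals $\sum_i(z_i^2/t)/(\lambda_i-\zeta)$. Block inversion gives

$$\Gamma_0(\zeta)=e_1^TB^{-1}e_1+c^T(S-\zeta I)^{-1}c .$$

The determinant of the matrix inverted in $\Gamma_t$ is a polynomial in $(t,\zeta)$. At $t=0$ it equals $\det B\,\det(S-\zeta I)$, whose roots are simple and nonzero. Thus exactly one $\lambda_i$ tends to each eigenvalue of $S$, and this accounts for all the remaining indices. Integrating $\Gamma_t$ over a small circle around that eigenvalue shows that $z_i^2/t$ tends to the squared component of $c$ along the corresponding eigenvector of $S$. The sum of these terms therefore tends to $c^T\psi(S)c$. ■

Suppose that CG, applied to (2) from zero, completes $k-1\ge0$ steps. Define

$$M=\sum_{j<k}\frac{\varphi(\delta_j)}{\delta_j^2}\,Ap_jp_j^TA,\qquad\omega_j=\frac{\|r_j\|^4}{\varphi(\delta_j)} .\tag{8}$$

After a complete run, the same sum with $\delta_j$ in place of $\varphi(\delta_j)$ equals $V_NTV_N^T$. Thus $M$ is the result of applying $\varphi$ to the pivots, while $A_\theta$ is the result of applying it to the eigenvalues.

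THEOREM 3.2 *Let $A$ be symmetric, let $b\ne0$, and suppose that $\delta_1,\dots,\delta_{k-1}\ne0$. For all $\theta\ge0$ and $\sigma>0$,*

$$b^T(A_\theta+\sigma I)^{-1}b\le b^T(M+\sigma I)^{-1}b .\tag{9}$$

*If $\varphi(\delta_j)>0$ for all $j<k$, the right-hand side is the minimum of*

$$\sum_{j<k}\omega_j\xi_j^2+\frac1\sigma\sum_{j\le k}\|r_j\|^2(\xi_{j-1}-\xi_j)^2\tag{10}$$

*over all real sequences with $\xi_0=1$ and $\xi_k=0$.*

*Proof* We start with the last statement. We have $M=ZZ^T$, where $Z$ has the columns $(r_j-r_{j+1})/\sqrt{\omega_j}$, $j<k$. Also

$$b^T(ZZ^T+\sigma I)^{-1}b=\min_\eta\big\{\|\eta\|^2+\sigma^{-1}\|b-Z\eta\|^2\big\}.$$

With $\eta_j=\sqrt{\omega_j}\,\xi_j$ we get $b-Z\eta=\sum_{j\le k}(\xi_{j-1}-\xi_j)r_j$. The orthogonality of the residuals gives (10).

Both sides of (9) are continuous in $\theta$, so we may assume $\theta>0$. Let $\psi=1/(\varphi+\sigma)$. For $j\le k$ put

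$$F_j=\|r_j\|^2\,e_1^T\psi(S_{j-1})e_1,$$

with $F_j=0$ if $r_j=0$. Then $F_1$ is the left-hand side of (9), and $F_k\le\|r_k\|^2/\sigma$. We claim that

$$\frac1{F_j}\ge\frac\sigma{\|r_j\|^2}+\frac1{\omega_j+F_{j+1}},\qquad j<k .\tag{11}$$

If $S_{j-1}$ has order one, (11) is an equality. Otherwise, suppose first that $S_{j-1}$ is nonsingular. Apply Lemma 3.1 to $H=S_{j-1}$, with the block $B=\delta_j/\|r_j\|^2$ of order one.

Since $E_1=e_1e_1^T$, the numerator of each fraction in (7) is a square, and the first term of (7) is $\sigma t^2F(t)^2$. We obtain the Riccati inequality

$$F'(t)\le-\sigma F(t)^2 .$$

Hence $(1/F)'\ge\sigma$, and

$$\frac1{e_1^T\psi(H)e_1}\ge\sigma+\frac1{\varphi(B)^{-1}+c^T\psi(S)c}.$$

Because $\sigma>0$, both sides are continuous in $H$ as long as $B\neq0$. Approximating $H$ by $H+\eta I$ extends the inequality to singular $H$. Dividing by $\|r_j\|^2$ and using (4) gives (11).

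By the Cauchy–Schwarz inequality, (11) implies

$$F_j\xi_{j-1}^2\le\frac{\|r_j\|^2}{\sigma}(\xi_{j-1}-\xi_j)^2+(\omega_j+F_{j+1})\xi_j^2 .$$

We sum over $j<k$ and use $F_k\le\|r_k\|^2/\sigma$. This shows that $F_1$ does not exceed (10), for any admissible sequence. ■

## 4 PLANAR STEPS

For a pivot block of order two or more, the terms of the sum in (7) have both signs. When $\sigma=0$, the sum is nevertheless nonnegative.

LEMMA 4.1 *Let $H$ be a Jacobi matrix of order $q$, with eigenvalues $\lambda_1<\dots<\lambda_q$ and orthonormal eigenvectors $u_i$. For all $1\le k,l\le q$ and $1\le\nu<q$,*

$$\sum_{i\le\nu<j}\frac{(u_i^TE_ku_j)(u_i^TE_lu_j)}{\lambda_j-\lambda_i}\ge0 .\tag{12}$$

*Proof* The proof is given in the Appendix. ■

Consider any sequence of regular indices $0=m_0<m_1<\dots<m_l=m$. Let $B_i$ and $P_i$ be the pivot block and the directions of the step from $m_{i-1}$ to $m_i$. We split the steps according to the sign of the curvature:

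$$d^P=\sum_iP_i(B_i)_+^\dagger P_i^Tb,\qquad d^N=\sum_iP_i(B_i)_-^\dagger P_i^Tb .\tag{13}$$

The Galerkin iterate is $x^{(m)}=d^P-d^N$. The *reversed direction* is

$$d^P+d^N=\sum_iP_i|B_i|^{-1}P_i^Tb .$$

With blocks of order at most two, it is accumulated by short recurrences. Diagonalizing such blocks is a familiar device [11,19].

The choice of a single block, $l=1$, gives the spectral directions

$$s^P=V_m(T_m)_+^\dagger V_m^Tb,\qquad s^N=V_m(T_m)_-^\dagger V_m^Tb .$$

Their sum is the saddle-free Newton direction in the Krylov subspace. If $A$ is nonsingular and $m=N$, then $s^P=A_+^\dagger b$, $s^N=A_-^\dagger b$ and $s^P+s^N=|A|^{-1}b$.

THEOREM 4.2 *Let $A$ be symmetric, let $b\neq0$, and let $0=m_0<\dots<m_l=m$ be regular. Inserting a further regular index between $0$ and $m$ decreases neither $b^Td^P$ nor $b^Td^N$. Consequently*

$$b^Td^P\ge b^Ts^P,\qquad b^Td^N\ge b^Ts^N,\tag{14}$$

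*and for all $0\le\alpha\le2$ and $\beta\ge0$,*

$$\operatorname{dec}(\alpha d^P+\beta d^N)\ge\operatorname{dec}(\alpha s^P+\beta s^N).\tag{15}$$

*Proof* The insertion splits one pivot block $H$ into a leading block $B$ and its Schur complement $S$. All three are nonsingular Jacobi matrices. Apply Lemma 3.1 with $\theta=1$ and $\sigma=0$. Since $z_iz_j=u_i^TE_1u_j$, relation (7) becomes

$$-t^2F'(t)=4\sum_{\lambda_i<0<\lambda_j}\frac{(u_i^TE_1u_j)(u_i^TE_ku_j)}{\lambda_j-\lambda_i}.$$

This is nonnegative by Lemma 4.1, applied to $H(t)$. Thus $F(1)\le F(0+)$, that is,

$$e_1^T|H|^{-1}e_1\le e_1^T|B|^{-1}e_1+c^T|S|^{-1}c .$$

Multiply by the squared norm of the residual at the start of the block. By (4) and (5), the two sides become the contributions to $b^T(d^P+d^N)$ before and after the insertion. The other blocks are unaffected, so $b^Td^P+b^Td^N$ does not decrease.

The difference $b^Td^P-b^Td^N=b^Tx^{(m)}$ does not change. This proves the first statement, and (14) follows by starting from a single block.

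Finally, (5) and the conjugacy of different blocks give

$$(d^P)^TAd^P=b^Td^P,\qquad(d^N)^TAd^N=-b^Td^N,\qquad(d^P)^TAd^N=0 .\tag{16}$$

Hence

$$\operatorname{dec}(\alpha d^P+\beta d^N)=\big(\alpha-\tfrac12\alpha^2\big)b^Td^P+\big(\beta+\tfrac12\beta^2\big)b^Td^N .$$

The same formula holds for $s^P$ and $s^N$, and both coefficients are nonnegative. Now (15) follows from (14). ■

The case $\alpha=\beta=1$ is the reversal of the negative steps. The case $\alpha=1$, $\beta=0$ discards them, as in [13]. Equality holds in (14) when $A$ is definite.

The choice of the threshold that triggers a planar step is left open in [10,18]. Theorem 4.2 shows that, with the reversal (13), no choice can bring the descent below that of the spectral direction. The test is needed to limit the length of the direction and the effect of rounding.

The theorem also quantifies the escape from a saddle point. Let $f(y)=\frac12y^TAy$ with $A$ nonsingular, let $y\ne0$, and take $m=N$. Since $d^P-d^N=-y$, the new point is $y^+=y+d^P+d^N=2d^N$. Relations (14) and (16) give

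$$f(y^+)=-2b^Td^N\le-2\,y^TA_-y,\qquad\text{and hence}\qquad(y^+)^TA_-y^+\ge4\,y^TA_-y .$$

Each reversed step thus at least doubles the unstable component, measured in the energy of $A_-$, whatever the conditioning. The saddle-free Newton step doubles it exactly.

## 5 APPLICATION OF ALGORITHM CG_MOD WITHIN OPTIMIZATION

We now compare steps subject to the same bound on their length. For positive definite $A$, the factor $1/2$ below is due to Yuan [26]. In essence, we prove his estimate for the matrix $M$ and transfer it to $A_\theta$ by Theorem 3.2.

THEOREM 5.1 *Let $A$ be any symmetric matrix, and let $b\ne0$, $\theta\ge0$ and $\Delta>0$. Every iterate $d_k$ of CG_Mod satisfies*

$$\operatorname{opt}(A_\theta,\Delta)\le\operatorname{dec}(d_k)+\Delta\|r_k\|,\tag{17}$$

*and the output $d$ satisfies*

$$\operatorname{opt}(A_\theta,\Delta)\le b^Td\le2\operatorname{dec}(d).\tag{18}$$

*Proof* The output and the iterates have the form $\sum_j\tau_jp_j$, with $\tau_j\geq 0$ and $\tau_j\delta_j\le\tau_j\varphi(\delta_j)\le\|r_j\|^2$. By (3) and conjugacy,

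$$\operatorname{dec}\Big(\sum_j\tau_jp_j\Big)=\sum_j\big(\tau_j\|r_j\|^2-\tfrac12\tau_j^2\delta_j\big)\ge\tfrac12\,b^T\sum_j\tau_jp_j .\tag{19}$$

This proves the second inequality in (18).

For $\sigma>0$, add the nonnegative quantity $\frac\sigma2(\Delta^2-\|s\|^2)$ to the objective defining $\operatorname{opt}$, and maximize over all $s$. We get

$$2\operatorname{opt}(A_\theta,\Delta)\le b^T(A_\theta+\sigma I)^{-1}b+\sigma\Delta^2 .\tag{20}$$

If the algorithm reaches step $k$, then $\varphi(\delta_j)>0$ for $j<k$. The first term on the right of (20) is therefore bounded by (10).

Take $\xi_j=1$ for $j<k$. Then (10) equals $b^Td_k+\|r_k\|^2/\sigma$. The infimum over $\sigma$ in (20) gives

$$\operatorname{opt}(A_\theta,\Delta)\le\tfrac12b^Td_k+\Delta\|r_k\| .$$

Together with (19), this proves (17). It also proves (18) when the algorithm stops at an interior iterate.

Suppose now that the algorithm stops at step $k_B$. Put $w_j=\omega_j$ for $j<k$ and $w_k=\bar\gamma\|r_k\|^2$. Define

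$$W_i=\sum_{j=i}^kw_j,\qquad U_j=\sum_{i=1}^j\frac{W_i}{\|r_i\|^2},\qquad U_0=0 .$$

By (3), $d=\sum_iW_ir_i/\|r_i\|^2$. Hence $b^Td=W_1$ and

$$\Delta^2=\sum_{i\le k}\frac{W_i^2}{\|r_i\|^2}\le W_1U_k .$$

Choose $\sigma=W_1/\Delta^2$ and $\xi_j=\max\{0,1-\sigma U_j\}$. Then $\xi_0=1$ and $\xi_k=0$. Moreover $0\le\xi_j\le1$ and $0\le\xi_{j-1}-\xi_j\le\sigma W_j/\|r_j\|^2$. Thus (10) is at most

$$\sum_{j\le k}w_j\xi_j+\sum_{j\le k}W_j(\xi_{j-1}-\xi_j)=\sum_{j\le k}w_j\xi_j+\sum_{j\le k}w_j(1-\xi_j)=W_1 .$$

Since $\sigma\Delta^2=W_1$ as well, (20) gives $\operatorname{opt}(A_\theta,\Delta)\le W_1=b^Td$. ■

Inequality (17) applies to the usual truncation on the size of the residual. The optional test in CG_Mod is a truncation rule that preserves the factor $1/2$.

For a linesearch method, one may take $0\le\theta\le1$ and $\Delta=\|b\|/\varepsilon$, with $\varepsilon>0$ fixed. Then $\|d\|\le\|b\|/\varepsilon$, and the first step alone gives $b^Td\ge\|b\|^2/\max\{\varepsilon,\|A\|\}$. The direction therefore satisfies (18) and is gradient related whenever the Hessians are bounded, even if they are singular.

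Several methods compute both a Newton-type direction and a direction of negative curvature, and select one of them [13]. The next result compares the better of two such steps with the global solution of the nonconvex subproblem.

COROLLARY 5.2 *Under the assumptions of Theorem 5.1,*

$$\operatorname{opt}(A,\Delta)\le2\operatorname{dec}(d)+\tfrac12(1+\theta)\|A_-\|\Delta^2 .\tag{21}$$

*If $u$ is an eigenvector for the smallest eigenvalue of $A$, with $\|u\|=\Delta$ and $b^Tu\ge0$, then*

$$\max\{\operatorname{dec}(d),\operatorname{dec}(u)\}\ge\frac{\operatorname{opt}(A,\Delta)}{3+\theta}.\tag{22}$$

*Proof* Since $A=A_\theta-(1+\theta)A_-$, inequality (21) follows from (18). If $A_-=0$, then (22) is immediate. Otherwise $\operatorname{dec}(u)\ge\frac12\|A_-\|\Delta^2$, and (22) follows from (21). ■

We finally insert CG_Mod in a basic trust-region scheme [6].

**Algorithm TR_Mod**

**Data:** $y_0$, $\Delta_0>0$, $0\le\theta\le1$. Set $h=0$.

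**Step 1:** If $\nabla f(y_h)=0$, STOP. Otherwise compute $d$ by CG_Mod with radius $\Delta_h$.

**Step 2:** If $f(y_h)-f(y_h+d)\ge\frac12\operatorname{dec}(d)$, the iteration is successful: set $y_{h+1}=y_h+d$ and $\Delta_{h+1}=2\Delta_h$. Otherwise set $y_{h+1}=y_h$ and $\Delta_{h+1}=\Delta_h/2$. Increase $h$ and go to Step 1.

THEOREM 5.3 *Let $\nabla^2f$ be Lipschitz continuous on $\mathbb R^n$ with constant $L>0$, and let $f^*=\inf f>-\infty$. Put $G_h=f(y_h)-f^*$, where $y_h$ is generated by TR_Mod.*

(a) *Let $\varepsilon>0$ and $R=\sqrt{2\varepsilon/(3L)}$. For some*

$$h\le30\sqrt L\,G_0\,\varepsilon^{-3/2}+|\log_2(\Delta_0/R)|+1,$$

*the iterate $y_h$ lies within distance $R$ of a point where $\|\nabla f\|\le\varepsilon$.*

(b) *Suppose also that $\|\nabla f(y)\|^2\ge2\mu(f(y)-f^*)$ for all $y$, with $\mu>0$, and let $0<\varepsilon<G_0$. Let $R_0>0$ solve $LR_0^3+L^2R_0^4/\mu=\frac67G_0$. Then $G_h\le\varepsilon$ for some*

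$$h=O\Big(1+(L^2G_0/\mu^3)^{1/4}+\log(G_0/\varepsilon)+|\log(\Delta_0/R_0)|\Big),$$

*where the implied constant is absolute.*

*Proof* At a nonstationary point $y$, let $\Psi(\Delta)=\operatorname{opt}(A_\theta,\Delta)$. This function is concave, nondecreasing and positive for $\Delta>0$, with $\Psi(0)=0$. So there is a unique $\bar\Delta=\bar\Delta(y)>0$ with $\Psi(\bar\Delta)=L\bar\Delta^3$, and $\Psi(\Delta)\ge L\Delta^3$ for $\Delta\le\bar\Delta$. At a stationary point put $\bar\Delta=0$.

*A nearby point with small gradient.* Let $s$ attain $\Psi(\bar\Delta)$. Then $(A_\theta+\sigma I)s=b$ for some $\sigma\ge0$, where $\sigma=0$ or $\|s\|=\bar\Delta$. Also

$$\Psi(\bar\Delta)=\tfrac12s^TA_\theta s+\sigma\|s\|^2,$$

so that $\sigma\|s\|\le L\bar\Delta^2$.

Obtain $s'$ from $s$ by multiplying its component in the range of $A_-$ by $-\theta$. Then $\|s'\|\le\bar\Delta$ and $As'=A_\theta s=b-\sigma s$. Moreover

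$$\operatorname{dec}(s')=\tfrac12(s')^TA_\theta s+\sigma s^Ts'\le\Psi(\bar\Delta).$$

Taylor's formula gives

$$\|\nabla f(y+s')\|\le\tfrac32L\bar\Delta^2,\qquad f(y)-f(y+s')\le\tfrac76L\bar\Delta^3 .\tag{23}$$

*Counting the iterations.* Let $R_0\ge\dots\ge R_{K-1}>0$ be any numbers with $\bar\Delta(y_h)\ge R_h$ for $h<K$. If $\Delta_h\le R_h$, then (18) gives $\operatorname{dec}(d)\ge L\Delta_h^3/2$. The Taylor error is at most $L\Delta_h^3/6$, so the iteration is successful.

It follows that $\Delta_h<R_h/2$ only during an initial phase of at most $\max\{0,\log_2(R_0/\Delta_0)\}$ iterations. At the end of this phase the radius is at most $\max\{\Delta_0,R_0\}$. By (18) and concavity, each later successful iteration $h<K$ decreases $f$ by at least

$$\tfrac14\Psi(R_h/2)\ge\tfrac18\Psi(R_h)\ge\tfrac18LR_h^3 .\tag{24}$$

Let $K_s$ be the number of these later successes. Unless the initial phase covers all $K$ iterations, we have $\Delta_K\ge R_{K-1}/2$. Counting doublings and halvings gives, in either case,

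$$K\le2K_s+|\log_2(\Delta_0/R_0)|+\log_2(R_0/R_{K-1})+1 .\tag{25}$$

*Part* (a). Take $R_h=R$ for as long as $\bar\Delta(y_h)\ge R$. By (24),

$$2K_s\le16G_0/(LR^3)\le30\sqrt L\,G_0\,\varepsilon^{-3/2}.$$

Thus (25) bounds the first index with $\bar\Delta(y_h)<R$. That iterate is stationary, or else (23) provides the required point.

*Part* (b). While $G_h>\varepsilon$, let $R_h>0$ solve $LR_h^3+L^2R_h^4/\mu=\frac67G_h$. The hypothesis at $y_h+s'$ and (23) give

$$G_h\le\tfrac76L\bar\Delta^3+\tfrac98L^2\bar\Delta^4/\mu,$$

so that $\bar\Delta(y_h)\ge R_h$. Moreover

$$LR_h^3\ge\min\big\{\tfrac37G_h,\ (\tfrac37\mu G_h)^{3/4}L^{-1/2}\big\}.$$

By (24), each success counted in $K_s$ either multiplies $G_h$ by at most $53/56$, or decreases $G_h^{1/4}$ by at least $\frac1{32}(3\mu/7)^{3/4}L^{-1/2}$. Since $R_0/R_{K-1}\le(G_0/\varepsilon)^{1/3}$, the bound follows from (25). ■

Part (a) concerns a point near an iterate. For the gradient at the iterates themselves, Newton and basic trust-region methods can need essentially $\varepsilon^{-2}$ iterations [5], and the order $\varepsilon^{-3/2}$ is reached by modified algorithms [7,21]. The algebraic term in part (b) is the one obtained in [21] for cubic regularization with exactly solved subproblems. Both parts count outer iterations only. Their orders would be unchanged with any absolute constant in place of the sharp one in (18).

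## 6 EXAMPLES

*Example 1 (the constants are sharp).* For $\lambda\ge0$ and $0<\eta<1$, take $\Delta=1$ and

$$A=\operatorname{diag}\Big(-\lambda-\eta,\ -\lambda,\ \frac{1+\lambda(1-\eta)}{\eta}\Big),\qquad b=\big(0,\ \sqrt{1-\eta},\ \sqrt\eta\big)^T .$$

Then $\|b\|=b^TAb=1$. For every $\theta$, CG_Mod returns $d=b$, with $\operatorname{dec}(d)=\frac12$. On the other hand,

$$\operatorname{dec}(e_2)=\sqrt{1-\eta}+\lambda/2,\qquad\operatorname{dec}(u)=(\lambda+\eta)/2 .$$

Let $\eta\to0$. The choice $\lambda=0$ shows that the factor $2$ in (18) is sharp for every $\theta$. For $\theta=0$, inequality (21) becomes an equality in the limit for every $\lambda$, and the choice $\lambda=1$ shows that the factor $1/3$ in (22) is sharp. Large values of $\lambda$ show that $A_\theta$ cannot be replaced by $A$ in (18), with any constant.

*Example 2 (there is no matrix ordering).* Let $\theta=1$, $b=e_1$ and $\eta>0$, and let $A=\begin{pmatrix}\eta&1\\1&0\end{pmatrix}$. After two CG steps,

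$$M=\begin{pmatrix}\eta&1\\1&2/\eta\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}2/\eta&-1\\-1&\eta\end{pmatrix},$$

whereas $|A|\to I$ as $\eta\to0$. Inequality (9) fails by an arbitrarily large factor if it is tested on $e_2$ instead of the vector that started CG. The example also shows that the reversed direction $M^{-1}b$ can be much longer than $|A|^{-1}b$.

*Example 3 (the way a planar step is reversed matters).* Set $\eta=0$ in Example 2. A planar step is needed, and (13) gives $d^P+d^N=|A|^{-1}b=b$. The direction $d^{\mathrm{Pla}}$ of [10] is zero here, because both directions spanning the plane have zero curvature. Thus Theorem 4.2 does not hold for that rule, and the descent estimate in [10, Theorem 5.1] needs a hypothesis excluding such cases.

*Example 4 (planar blocks and positive shifts).* Let $A$ be the $4\times4$ tridiagonal matrix with zero diagonal and unit off-diagonal entries, and let $b=e_1$. Form $M$ by taking absolute values of the two planar pivot blocks. Then

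$$b^TMb=1=\|Ab\|>b^T|A|b .$$

Since $b^T(X+\sigma I)^{-1}b=\sigma^{-1}-\sigma^{-2}b^TXb+O(\sigma^{-3})$, the analogue of (9) fails for large $\sigma$. This is why Section 4 is confined to $\sigma=0$.

## 7 CONCLUSIONS AND PERSPECTIVES

Reversing, discarding and extending the CG steps of negative curvature each have a spectral counterpart. For the first two, the correction of the pivots gives at least the model decrease of its counterpart in the same Krylov subspace, wherever planar steps are taken. In a trust region, the CG path with reversed or extended steps gives at least half the optimal decrease of the spectrally corrected model. In particular, Yuan's bound holds for every symmetric Hessian once the optimal decrease is computed with $A_+$.

By a change of variables, the results on the quadratic model also hold with a positive definite preconditioner. The eigenvalues are then those of the preconditioned matrix, and lengths are measured in the associated norm.

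We have not studied rounding errors, and we report no numerical experiments. It also remains to determine which planar test makes the direction of Theorem 4.2 shortest, and how close to $|A|^{-1}b$ it can be kept with blocks of bounded order.

## A APPENDIX

We prove Lemma 4.1. The argument uses two classical ideas: the expansion of minors over nonintersecting paths [16], and the preservation of log-supermodularity under summation [17].

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function $w\ge0$ is *log-supermodular* if

$$w(x)w(x')\le w(x\vee x')w(x\wedge x').$$

Products of such functions are log-supermodular. We use the four functions theorem [1] in the following form. If $w_1,\dots,w_4$ are nonnegative functions on a finite distributive lattice, and $w_1(x)w_2(x')\le w_3(x\vee x')w_4(x\wedge x')$ for all $x,x'$, then

$$\Big(\sum w_1\Big)\Big(\sum w_2\Big)\le\Big(\sum w_3\Big)\Big(\sum w_4\Big).$$

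Conjugating $H$ by a diagonal matrix of signs leaves (12) unchanged. We may therefore write $H=D-U-U^T$, where $D$ is diagonal and $U$ is nonnegative and supported on the superdiagonal.

Let $\Sigma(s,t)$ be the sum of the $\nu$ smallest eigenvalues of $H_{s,t}=H+sE_k+tE_l$. The eigenvalues are simple, hence smooth in $(s,t)$. At the origin, second-order perturbation theory gives

$$\partial_s\partial_t\lambda_i=2\sum_{j\ne i}\frac{(u_i^TE_ku_j)(u_i^TE_lu_j)}{\lambda_i-\lambda_j}.$$

When we sum over $i\le\nu$, the terms with $j\le\nu$ cancel in pairs. The left-hand side of (12) is thus $-\frac12\partial_s\partial_t\Sigma(0,0)$. It suffices to prove that

$$\Sigma(\pi\vee\pi')+\Sigma(\pi\wedge\pi')\le\Sigma(\pi)+\Sigma(\pi')\qquad\text{for all }\pi,\pi'\in\mathbb R^2 .\tag{26}$$

For $\tau>0$, let $Z_\tau(s,t)$ be the sum of the principal minors of order $\nu$ of $\exp(-\tau H_{s,t})$. This is the $\nu$th elementary symmetric function of the eigenvalues of that matrix. Hence

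$$\Sigma(s,t)=-\lim_{\tau\to\infty}\tau^{-1}\log Z_\tau(s,t),$$

and (26) follows if each $Z_\tau$ is log-supermodular.

By the Lie product formula, with $\eta=\tau/m$,

$$\exp(-\tau H_{s,t})=\lim_{m\to\infty}\Big[(I+\eta U)(I+\eta U^T)\,e^{-\eta(D+sE_k+tE_l)}\Big]^m .$$

Write the product on the right as $X_1\cdots X_{3m}$, and let $Z^{(m)}(s,t)$ be the sum of its principal minors of order $\nu$. Log-supermodularity is preserved by pointwise limits, so it is enough to treat $Z^{(m)}$.

Each factor $X$ is nonnegative and is bidiagonal or diagonal. Therefore

$$X(i,j')\,X(i',j)=0\qquad\text{whenever }i<i'\text{ and }j<j'.\tag{27}$$

Indeed, for an upper bidiagonal matrix a nonzero product would require $j'\le i+1\le i'\le j$. The lower bidiagonal case follows by transposition.

Relation (27) has two consequences. First, the function $(i,j)\mapsto X(i,j)$ is log-supermodular. Second, every minor of $X$ equals the product of the diagonal entries of the corresponding submatrix, because any other permutation contains an inversion. The Cauchy–Binet formula now gives

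$$Z^{(m)}(s,t)=\sum_{x\in\mathcal L}w(x,s,t),\qquad w(x,s,t)=\prod_{h=1}^{3m}\prod_{a=1}^{\nu}X_h\big(x_a^h,x_a^{h+1}\big).$$

Here $\mathcal L$ is the set of integer arrays with $1\le x_1^h<\dots<x_\nu^h\le q$ for $h=1,\dots,3m$, and $x^{3m+1}=x^1$. This set is closed under $\vee$ and $\wedge$, so it is a finite distributive lattice.

Let $\mathcal N_k(x)$ be the number of pairs $(h,a)$ such that $h$ is a multiple of $3$ and $x_a^h\le k$. Then

$$w(x,s,t)=w(x,0,0)\,e^{-\eta s\mathcal N_k(x)}\,e^{-\eta t\mathcal N_l(x)} .$$

The first factor is log-supermodular by (27). The second is a product of functions $\exp(s\,g(x_a^h))$, where $g(i)=-\eta$ for $i\le k$ and $g(i)=0$ otherwise. Since $g$ is nondecreasing, each of these is log-supermodular in $(x_a^h,s)$. The third factor is treated in the same way.

Thus $w$ is log-supermodular on $\mathcal L\times\mathbb R^2$. Applying the four functions theorem to $w(\cdot,\pi)$, $w(\cdot,\pi')$, $w(\cdot,\pi\vee\pi')$ and $w(\cdot,\pi\wedge\pi')$, we obtain

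$$Z^{(m)}(\pi)\,Z^{(m)}(\pi')\le Z^{(m)}(\pi\vee\pi')\,Z^{(m)}(\pi\wedge\pi').$$

This proves (26), and with it Lemma 4.1. ■
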